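\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\renewcommand{\QED}{\QEDopen}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\sT}{\Theta_\star}

\title{\LARGE \bf A Short Proof of the Regret Bound for Online Learning\\
in Two-Player Zero-Sum Linear Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary, self-contained proof of the $O(\sqrt T)$ regret theorem of Wang, Sun, and Malikopoulos for zero-sum linear quadratic games with unknown dynamics. One completion-of-squares identity, used twice, replaces the implicit function theorem, the second-order expansion of the average cost, and the steady-state analysis of episodes. We also prove the closed-loop state bound that the original argument takes for granted. The constant depends on a bound on the deployed gains. The original proof uses such a bound tacitly, and an example shows that without one the regret need not be finite.
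\end{abstract}

\section{Introduction}
In a zero-sum linear quadratic (LQ) game, two players steer one linear system with opposite aims, and a generalized algebraic Riccati equation (GARE) gives their equilibrium gains \cite{basar}. For unknown dynamics, Wang, Sun, and Malikopoulos \cite{wsm} proposed an algorithm that moves a certified model toward the ridge estimate and plays the gains of that model. Their main result \cite[Thm.~2]{wsm} is an $O(\sqrt T)$ regret bound with probability at least $1-\delta$.

Their proof, the only one we know, follows a pattern from the linear quadratic regulator (LQR) literature \cite{mania,simchowitz}. It differentiates the GARE by the envelope and implicit function theorems, expands the steady-state cost to second order, and compares each episode with its steady state. The last step presumes bounded transients and an information matrix of polynomial growth. Neither is automatic, since the certificate concerns the model and not the plant.

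In this paper, we work along the trajectory instead, with tools that have a long history. Completing the square is classical \cite{basar}, and it is used for LQR regret in \cite{faradonbeh} and \cite[Lemma~19]{lumo}. Subtracting two Riccati equations is the usual way to prove uniqueness of the stabilizing solution \cite{lancaster}. Our confidence bound is a vector form of the martingale mixture bounds in \cite{abbasi,flynn}, and the facts about determinant doubling come from \cite{abbasi,abbasiLQ}. Deducing stability from slow movement of the model is standard in adaptive control \cite{kreisselmeier,miller} and in model chasing \cite{ho,yu}.

The contributions are the following. First, we obtain both the gain perturbation bound and an exact regret formula from the single identity \eqref{eq:square}. No derivative, steady-state cost, or bound on episode lengths is needed. Sections~\ref{sec:gain} and~\ref{sec:decomp} thus replace Theorem~1, Lemma~3, the regret decomposition, and both appendices of \cite{wsm}. Second, we observe that the shrinkage rule forces the model to move slowly, which supplies the missing state bound.

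The paper proceeds as follows. Section~\ref{sec:problem} sets up the game. Section~\ref{sec:algorithm} recalls the algorithm and proves three facts about it. Section~\ref{sec:regret} proves the theorem. Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For $V\succ0$, let $\|D\|_V^2=\tr(DVD^\top)$. A pair $(x,a)$ denotes a stacked column vector.

\subsection{The Game and the Regret}
Stack the inputs of the minimizer and the maximizer as $a_t=(u_t,v_t)$, and let $z_t=(x_t,a_t)\in\mathbb R^d$ with $x_t\in\mathbb R^n$. The dynamics and the stage cost are
\begin{equation}
x_{t+1}=\sT z_t+w_t,\qquad c_t=z_t^\top Mz_t,
\end{equation}
where $M=\diag(Q,R)$, $R=\diag(R_u,-R_v)$, $Q\succeq0$, and $R_u,R_v\succ0$. The matrix $\sT$ is unknown, but $\|\sT\|_F\le S$ for a known $S>0$. The law of $x_0$ is arbitrary and fixed. For a filtration $(\mathcal F_t)$ to which $(z_t)$ is adapted, and some $\sigma>0$, the noise satisfies
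\[
\E[e^{g^\top w_t}\mid\mathcal F_t]\le e^{\sigma^2\|g\|^2/2}\quad(g\in\mathbb R^n)
\]
and $\E[w_tw_t^\top]=\Sigma_w$.

For a model $\Theta=[A\ B]$ with $B=[B_1\ B_2]$, the GARE is
\begin{gather*}
P=Q+A^\top PA-G^\top HG,\\
H=R+B^\top PB,\qquad G=H^{-1}B^\top PA .
\end{gather*}
Here $G$ stacks the gains of the two players, and $F=A-BG$ is the closed-loop matrix. Comparing blocks shows that every symmetric solution satisfies
\begin{equation}\label{eq:square}
M+\Theta^\top P\Theta=\diag(P,0)+[G\ \ I]^\top H\,[G\ \ I].
\end{equation}
We need the following part of the standing hypotheses of \cite[Sec.~II]{wsm}.

\begin{assumption}\label{as:game}
The GARE of $\sT$ has a solution $P_\star\succeq0$ for which $F_\star$ is Schur stable and $R_v-B_2^\top P_\star B_2\succ0$.
\end{assumption}

The value of the game is $J_\star=\tr(P_\star\Sigma_w)$, and \cite{wsm} sets $\mathrm{Reg}(T)=\sum_{t<T}\E c_t-TJ_\star$. This is a deterministic number, so a high-probability bound must refer to the random variable behind it:
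\begin{equation}
\mathcal R_T=\sum_{t<T}(c_t-J_t),\qquad J_t=\E[w_t^\top P_\star w_t\mid\mathcal F_t].
\end{equation}
When the costs are integrable, $\E\mathcal R_T=\mathrm{Reg}(T)$. When the conditional covariance is $\Sigma_w$, as for independent noise, $J_t=J_\star$. We bound $\mathcal R_T$ both in probability and in mean.

\section{The Algorithm and Its Properties}\label{sec:algorithm}

\subsection{Ridge Estimation and Confidence Bounds}
Let $V_t=\lambda I+\sum_{s<t}z_sz_s^\top$ with $\lambda>0$. The ridge estimate $\hT_t$ and the minimal loss $\ell_t$ are defined by the identity in $\Theta$
\begin{equation}\label{eq:loss}
\lambda\|\Theta\|_F^2+\sum_{s<t}\|x_{s+1}-\Theta z_s\|^2=\ell_t+\|\Theta-\hT_t\|_{V_t}^2 .
\end{equation}
Taking $\Theta=\sT$ gives
\begin{equation}\label{eq:U}
U_t:=\|\hT_t-\sT\|_{V_t}^2=\lambda\|\sT\|_F^2+\sum_{s<t}\|w_s\|^2-\ell_t .
\end{equation}

\begin{lemma}\label{lem:conf}
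For $p\in(0,1)$, with probability at least $1-p$, for all $t$,
\[
U_t\le\lambda S^2+\sigma^2\bigl(n\log\det(V_t/\lambda)+2\log(1/p)\bigr).
\]
\end{lemma}

\begin{proof}
For fixed $\Theta$, the noise condition with $g=(\Theta-\sT)z_s/\sigma^2$ shows that
\[
\exp\Bigl(\frac1{2\sigma^2}\sum_{s<t}\bigl(\|w_s\|^2-\|x_{s+1}-\Theta z_s\|^2\bigr)\Bigr)
\]
is a supermartingale starting at $1$. Average it over $\Theta$ with independent $\mathcal N(0,\sigma^2/\lambda)$ entries. By \eqref{eq:loss} and \eqref{eq:U}, the average is
\[
\det(V_t/\lambda)^{-n/2}\exp\bigl((U_t-\lambda\|\sT\|_F^2)/(2\sigma^2)\bigr).
\]
A nonnegative supermartingale starting at $1$ ever exceeds $1/p$ with probability at most $p$ (Ville's inequality).
\end{proof}

For $\delta\in(0,1)$, the confidence set of \cite{wsm} is $\mathcal C_t=\{\Theta:\|\Theta-\hT_t\|_{V_t}\le\beta_t\}$, where
\[
\beta_t=\sigma\sqrt{n\log\det(V_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,S .
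\]
The cross term in $\beta_t^2$ leaves some slack. By Lemma~\ref{lem:conf}, $\sT$ lies in every $\mathcal C_t$ with probability at least $1-\delta_0$, where
\begin{equation}\label{eq:slack}
\delta_0=\delta\exp\bigl(-S\sqrt{2\lambda\log(1/\delta)}/\sigma\bigr)<\delta .
\end{equation}

\subsection{Surrogate Selection and Control Update}
Fix $\mu>0$ and $\gamma\in(0,1)$. A model is \emph{regular} if its GARE has a solution $P\succeq0$ for which $R_v-B_2^\top PB_2\succeq\mu I$ and $F$ has spectral radius at most $1-\gamma$.

The algorithm starts from a regular model $\tT_0$ and a gain $G_0$. It plays
\[
a_t=-G_tx_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,T^{-1/2}I)\ \text{i.i.d.}
\]
Episode $k$ begins at time $t_k$, where $t_0=0$ and $t_{k+1}$ is the first $t$ with $\det V_t\ge2\det V_{t_k}$. At $t=t_k$ with $k\ge1$, the surrogate $\tT_t$ is the regular point of $\mathcal C_t$ on the segment $[\tT_{t-1},\hT_t]$ that is nearest to $\hT_t$, and $G_t$ is its gain. At other times neither changes. If there is no such point, we say that the search fails and keep the old model, so that the process is always defined.

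Within episode $k$, the eigenvalues of $V_{t_k}^{-1}V_t$ are at least $1$ and have product less than $2$. Hence
\begin{equation}\label{eq:double}
V_t\preceq2V_{t_k}\qquad(t_k\le t<t_{k+1}).
\end{equation}
Let $\mathcal E$ be the event that $\sT\in\mathcal C_{t_k}$ at every update.

\begin{assumption}\label{as:run}
There are $\nu>0$, $k_0\ge1$, and $\Gamma$, independent of $T$, such that on $\mathcal E$, up to time $T$:
\begin{enumerate}
\item[(a)] no search fails;
\item[(b)] $\lambda_{\min}(V_{t_k})\ge\nu t_k$ for $k\ge k_0$;
\item[(c)] $\|G_t\|\le\Gamma$.
\end{enumerate}
\end{assumption}

Condition (a) is part of the specification in \cite[Sec.~III-B]{wsm}, and (b) is Assumption~2 there. Condition (c) is used in \cite{wsm} without being listed. That proof places every surrogate from episode $k_0$ on in a small neighborhood of $\sT$, where the gains are bounded, and leaves the earlier episodes out of its policy gap bound. Section~\ref{sec:example} shows why the gains must be controlled. We do not assume that any deployed gain stabilizes the plant.

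Let $\mathcal A$ be the event that (a)--(c) hold together with
\begin{enumerate}
\item[(d)] $\|x_0\|\le\Gamma$ and $\|\tT_t\|_F\le\Gamma$ for $t\le T$.
\end{enumerate}
We do not assume (d). The Appendix shows that it costs arbitrarily little probability when $\Gamma$ is large.

From now on, $C$ denotes constants that may change from line to line. They depend on $\sT$, $M$, $\sigma$, the fixed inputs of the algorithm, $k_0$, and $\Gamma$, but not on $T$, $\nu$, or the level $p$ used below.

The surrogate moves slowly, however large the state is. Let $\Delta_t=\|\tT_{t+1}-\tT_t\|_F$.

\begin{lemma}\label{lem:path}
On every run and for all $s\le t$,
\[
\sum_{r=s}^{t-1}\Delta_r\le\|\tT_s-\hT_s\|_F+\sqrt{\frac d\lambda\Bigl(U_s+\sum_{r=s}^{t-1}\|w_r\|^2\Bigr)} .
\]
\end{lemma}

\begin{proof}
Let $g_r=\|\tT_r-\hT_r\|_F$ and $h_r=\|\hT_{r+1}-\hT_r\|_F$. Since $\tT_{r+1}$ always lies on $[\tT_r,\hT_{r+1}]$,
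\[
\Delta_r+g_{r+1}=\|\tT_r-\hT_{r+1}\|_F\le g_r+h_r .
\]
Thus $\sum\Delta_r\le g_s+\sum h_r$. Put $\varepsilon_r=x_{r+1}-\hT_rz_r$ and $q_r=z_r^\top V_r^{-1}z_r$. The recursive least squares formulas, which follow from \eqref{eq:loss} and the Sherman--Morrison formula, give
\begin{equation}\label{eq:rls}
\begin{gathered}
h_r=\frac{\|\varepsilon_r\|\,\|V_r^{-1}z_r\|}{1+q_r},\qquad
\ell_{r+1}-\ell_r=\frac{\|\varepsilon_r\|^2}{1+q_r},\\
\tr V_r^{-1}-\tr V_{r+1}^{-1}=\frac{\|V_r^{-1}z_r\|^2}{1+q_r}.
\end{gathered}
\end{equation}
So $h_r$ is the geometric mean of two telescoping terms, and Cauchy--Schwarz gives $(\sum h_r)^2\le(\ell_t-\ell_s)\,d/\lambda$. Finally, $\ell_t-\ell_s\le U_s+\sum_{r=s}^{t-1}\|w_r\|^2$ by \eqref{eq:U}.
\end{proof}

\subsection{Perturbation of the Saddle Gains}\label{sec:gain}
Let $\mathcal M$ consist of $\sT$ and all regular models with $\|\Theta\|_F\le\Gamma$ and $\|G\|\le\Gamma$. Their matrices $F$ are bounded and have spectral radii bounded away from $1$. By compactness, their resolvents are uniformly bounded on a circle of some radius $\tau<1$ that encloses all the spectra. Cauchy's formula then gives
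\begin{equation}\label{eq:power}
\|F^j\|\le C\tau^j\qquad(j\ge0,\ \Theta\in\mathcal M).
\end{equation}

\begin{lemma}\label{lem:gain}
For $\Theta,\Theta'\in\mathcal M$,
\[
\|G-G'\|+\|F-F'\|\le C\|\Theta-\Theta'\| .
\]
\end{lemma}

\begin{proof}
Let $N=[I\ \ {-G^\top}]^\top$, so that $[G\ \ I]N=0$ and $\Theta N=F$. Multiplying \eqref{eq:square} by $N^\top$ and $N$ gives $P=N^\top MN+F^\top PF$, so $\|P\|\le C$ by \eqref{eq:power}. Likewise $\|P'\|\le C$.

Now multiply \eqref{eq:square}, for each of the two models, by $N'^\top$ on the left and $N$ on the right. The last term vanishes both times. Subtracting,
\begin{align*}
P-P'&=N'^\top(\Theta^\top P\Theta-\Theta'^\top P'\Theta')N\\
&=F'^\top(P-P')F+E,
\end{align*}
where $\|E\|\le C\|\Theta-\Theta'\|$. Hence $P-P'=\sum_{j\ge0}(F'^\top)^jEF^j$ has norm at most $C\|\Theta-\Theta'\|$.

Next, $\|H^{-1}\|\le C$, because
\[
(u,-v)^\top H(u,v)\ge u^\top R_uu+v^\top(R_v-B_2^\top PB_2)v .
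\]
The claim follows from $F=A-BG$ and
\[
H(G-G')=B^\top PA-B'^\top P'A'-(H-H')G'.
\]
\end{proof}

\section{Convergence Analysis}\label{sec:regret}
In this section, we bound the state and then sum an exact formula for the regret. Fix $T\ge3$ and $p\in(0,1)$, and put
\[
X=1+\max_{t\le T}\|z_t\|,\qquad b=\sqrt{\log(TX/p)}\ge1 .
\]

\subsection{Closed-Loop State Bound}
Sub-Gaussianity gives $\E[e^{c\|w_t\|^2}\mid\mathcal F_t]\le2$ for some constant $c>0$, and similarly for the i.i.d.\ vectors $T^{1/4}\xi_t$. By Chernoff's bound and a union bound over intervals, with probability at least $1-p$,
\begin{equation}\label{eq:noise}
\sum_{r=s}^{t-1}\bigl(\|w_r\|^2+\sqrt T\|\xi_r\|^2\bigr)\le C\bigl(t-s+\log(T/p)\bigr)
\end{equation}
for all $0\le s<t\le T+1$. Let $\mathcal G$ be the event that \eqref{eq:noise} and the bound of Lemma~\ref{lem:conf} hold, so $\Prob(\mathcal G)\ge1-2p$. In this subsection and the next, we work on $\mathcal A\cap\mathcal G$.

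Since $V_T\preceq(\lambda+TX^2)I$, we have $\log\det(V_T/\lambda)\le Cb^2$. So at most $Cb^2$ episodes begin by time $T$, and $U_t,\beta_t^2\le Cb^2$ for $t\le T$. By (a) and \eqref{eq:double},
\begin{equation}\label{eq:fit}
\|\tT_t-\sT\|_{V_t}\le Cb\qquad(t\le T).
\end{equation}
In episode $0$ this holds because $V_t\preceq2\lambda I$. Lemma~\ref{lem:path} now gives
\begin{equation}\label{eq:slow}
\sum_{r=s}^{t-1}\Delta_r\le C\bigl(b+\sqrt{t-s}\bigr)\qquad(s\le t\le T).
\end{equation}

\begin{lemma}\label{lem:state}
On $\mathcal A\cap\mathcal G$, we have $X\le e^{Cb}$, $b^2\le C\log(T/p)$, and $\tr V_t\le Ct+e^{Cb}$ for $t\le T$.
\end{lemma}

\begin{proof}
By \eqref{eq:double}, $\tr V_t\le2d\lambda$ for $t<t_1$. The dynamics and \eqref{eq:noise} then give $\|z_t\|\le Cb$ and $\tr V_t\le Cb^2$ for $t\le\min(t_1,T)$. We may therefore assume $t_1<T$.

For $t_1\le t\le T$, let $F_t$ be the closed-loop matrix of the model $\tT_t$, and define the norm $|x|_t=\sum_{j\ge0}\|F_t^jx\|$. By \eqref{eq:power}, $\|x\|\le|x|_t\le C\|x\|$. Hence, for a constant $\rho\in[1/2,1)$,
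\[
|F_tx|_t=|x|_t-\|x\|\le\rho|x|_t .
\]
Also $|x|_{t+1}\le(1+C\Delta_t)|x|_t$. This follows from Lemma~\ref{lem:gain}, \eqref{eq:power}, and $F'^j-F^j=\sum_{i<j}F'^i(F'-F)F^{j-1-i}$.

For $t_1\le t<T$, write the dynamics in terms of the \emph{next} surrogate:
\[
x_{t+1}=\tT_{t+1}z_t+(\sT-\tT_{t+1})z_t+w_t .
\]
This shows that $\|x_{t+1}-F_tx_t\|\le C(\Delta_t\|x_t\|+f_t)$, where
\[
f_t=\|w_t\|+\|\xi_t\|+\|(\sT-\tT_{t+1})z_t\| .
\]
So $y_t=|x_t|_t$ satisfies
\begin{equation}\label{eq:rec}
y_{t+1}\le(\rho+C\Delta_t)\,y_t+Cf_t .
\end{equation}
The matrix $V_{t+1}$ already contains $z_tz_t^\top$. Hence, by \eqref{eq:fit}, the squares of the last term of $f_t$ sum to at most $Cb^2$ as $t+1$ ranges over one episode. With \eqref{eq:noise}, this gives $f_t\le Cb$ and $\sum_{t_1\le s<t}f_s^2\le C(t+b^4)$.

By \eqref{eq:slow}, a product of $h$ consecutive factors $\rho+C\Delta_t$ is at most $\rho^he^{C(b+\sqrt h)}$. Unrolling \eqref{eq:rec},
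\[
y_t\le Cb\sum_{h\ge0}\rho^he^{C(b+\sqrt h)}\le e^{Cb}.
\]
Thus $X\le e^{Cb}$. The definition of $b$ now gives $b^2\le\log(T/p)+Cb$, so $b^2\le C\log(T/p)$.

Finally, \eqref{eq:rec} and convexity give $y_{t+1}^2\le\rho y_t^2+C(f_t^2+\Delta_t^2X^2)$. We have $\sum_{t<T}\Delta_t^2\le Cb^2$, because $\Delta_t\le2\Gamma$ and $\Delta_t=0$ between updates. Summing, and using $\|z_t\|\le C(y_t+\|\xi_t\|)$, we obtain $\tr V_t\le C(t+b^4+b^2X^2)\le Ct+e^{Cb}$.
\end{proof}

In particular, every term of the form $e^{Cb}$ is at most a constant times $(T/p)^{1/3}$.

\subsection{Exact Regret Decomposition and Bounding}\label{sec:decomp}
Let $e_t=a_t+G_\star x_t=\xi_t-(G_t-G_\star)x_t$. Evaluating \eqref{eq:square} for the true model at $z_t$ gives
\[
c_t=e_t^\top H_\star e_t+x_t^\top P_\star x_t-(\sT z_t)^\top P_\star(\sT z_t).
\]
Since $x_{t+1}=\sT z_t+w_t$, the sum telescopes:
\begin{equation}\label{eq:regret}
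\begin{aligned}
\mathcal R_T={}&\sum_{t<T}e_t^\top H_\star e_t+\sum_{t<T}D_t\\
&+x_0^\top P_\star x_0-x_T^\top P_\star x_T ,
\end{aligned}
\end{equation}
where $D_t=2w_t^\top P_\star\sT z_t+w_t^\top P_\star w_t-J_t$. The boundary terms are at most $CX^2\le e^{Cb}$ in absolute value. It remains to bound the two sums.

\emph{The input error.} Let $Z_k$ be the sum of $\|z_t\|^2$ over the times $t<T$ of episode $k$. Applying \eqref{eq:double} at the last of these times gives
\[
Z_k\le\tr V_{t_k}+X^2 .
\]
By induction, $Z_k\le2^k(d\lambda+X^2)$, so $\sum_{k<k_0}Z_k\le CX^2$. For $k\ge k_0$, Lemma~\ref{lem:gain}, \eqref{eq:fit}, (b), and (c) give
\[
\|G_{t_k}-G_\star\|^2\le C\min\{1,\ b^2/(\nu t_k)\},
\]
while $Z_k\le Ct_k+e^{Cb}$ by Lemma~\ref{lem:state}. The product of these two bounds is at most $Cb^2/\nu+e^{Cb}$. We sum over at most $Cb^2$ episodes and use \eqref{eq:noise} for $\xi_t$ to get
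\begin{equation}\label{eq:input}
\sum_{t<T}\|e_t\|^2\le C\sqrt T+Cb^4/\nu+e^{Cb}.
\end{equation}

\emph{The martingale.} On the whole probability space, $\E[D_t\mid\mathcal F_t]=0$ and $\E[D_t^2\mid\mathcal F_t]\le C(1+\|z_t\|^2)$. By Lemma~\ref{lem:state}, on $\mathcal A\cap\mathcal G$ we have $\tr V_T\le W$ for a deterministic $W=CTp^{-1/3}$. On that event, $\sum_{t<T}D_t$ equals the stopped martingale
\[
\sum_{t<T}D_t\,\mathbf 1\{\tr V_{t+1}\le W\}.
\]
The indicators are $\mathcal F_t$-measurable, so its variance is at most $C(T+W)$. By Chebyshev's inequality, its absolute value is at most $Cp^{-2/3}\sqrt T$ with probability at least $1-p$.

Combining these bounds, on $\mathcal A$ and outside an event of probability at most $3p$,
\begin{equation}\label{eq:tail}
|\mathcal R_T|\le C\bigl(p^{-2/3}\sqrt T+\nu^{-1}\log^2(T/p)\bigr).
\end{equation}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
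Under Assumptions~\ref{as:game} and~\ref{as:run}, there is a constant $C_\star$, independent of $T\ge3$, such that
\[
\Prob\bigl(|\mathcal R_T|\le C_\star\sqrt T\bigr)\ge1-\delta .
\]
Moreover, $\E[\,|\mathcal R_T|\,\mathbf 1_{\mathcal A}]\le C_\star\sqrt T$. In particular, $|\mathrm{Reg}(T)|\le C_\star\sqrt T$ if (a)--(d) hold almost surely.
\end{theorem}

\begin{proof}
Take $p=(\delta-\delta_0)/4$, which is positive by \eqref{eq:slack} and independent of $T$. By the Appendix, we can enlarge $\Gamma$ so that $\Prob(\mathcal E\setminus\mathcal A)\le p$. Then \eqref{eq:tail} holds with probability at least $1-\delta_0-4p=1-\delta$.

For the mean, let $\phi(p)$ be the right side of \eqref{eq:tail}. Since $\Prob(|\mathcal R_T|\mathbf 1_{\mathcal A}>\phi(p))\le3p$ for every $p$,
\[
\E[\,|\mathcal R_T|\,\mathbf 1_{\mathcal A}]\le3\int_0^{1/3}\phi(p)\,dp=O(\sqrt T).
\]
\end{proof}

\section{An Example with Unbounded Gains}\label{sec:example}
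In this section, we show that certification alone does not make $\mathrm{Reg}(T)$ finite. Take a scalar state and scalar inputs with
\begin{gather*}
\sT=[4\ \ 1\ \ 0],\quad Q=R_u=R_v=\lambda=x_0=1,\\
w_t=0,\quad \mu=\gamma=1/4,\quad \tT_0=0,\quad G_0=0 .
\end{gather*}
Assumption~\ref{as:game} holds, and $\mathcal E$ is certain by \eqref{eq:U}. Write $\xi_0=(\eta,\zeta)$. Then $t_1=1$ and
\[
\hT_1=\alpha\,[1\ \ \eta\ \ \zeta],\qquad \alpha=\frac{4+\eta}{2+\eta^2+\zeta^2}.
\]
With $\kappa=\alpha^2(\eta^2-\zeta^2)$, the GARE of this model reads $P=1+\alpha^2P/(1+\kappa P)$, and $F=\alpha/(1+\kappa P)$.

Let $\eta\downarrow0$ in the cone $|\zeta|\le\eta/3$. Then $\alpha\to2$, and the positive root satisfies $\kappa P\to3$, $F\to1/2$, and $(\alpha\zeta)^2P\le\kappa P/8$. So near the vertex of the cone, $\hT_1$ is regular and is deployed. Its gain satisfies $G^\top RG=\kappa P^2F^2$, and hence there
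\[
\E[c_1\mid\xi_0]=(4+\eta)^2(1+\kappa P^2F^2)\ge\eta^{-2}.
\]
The integral of $\eta^{-2}$ over the cone diverges at the vertex. Therefore $\E\max(c_1,0)=\infty$, and $\mathrm{Reg}(T)$ is not a finite number for any $T\ge2$. The divergence occurs at time $1$, so no excitation condition on later episodes can prevent it.

\section{Concluding Remarks}\label{sec:conclusion}
In this paper, we derived the regret theorem of \cite{wsm} from the identity \eqref{eq:square} and the slow movement of the surrogate, with the tacit bound on the gains made explicit. We make no claim about runs with unbounded gains.

The excitation condition (b), which we kept from \cite{wsm}, is very restrictive. Testing $V_T$ on a vector $(G_\star^\top a,a)$ gives $\lambda_{\min}(V_T)\le\lambda+\sum_{t<T}\|e_t\|^2$. So, where \eqref{eq:input} holds, a fixed $\nu$ confines the updates with $k\ge k_0$ and $t_k\le T$ to the first $O(\sqrt T)$ steps. For this reason \eqref{eq:tail} keeps $\nu$ explicit. If $\nu$ has the order $T^{-1/2}$ of the exploration variance, it still gives $O(\sqrt T\log^2T)$ on $\mathcal A$. Removing the logarithms in that regime is a natural next question.

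\section*{APPENDIX}
\subsection*{Condition (d) Holds with High Probability}
We show that the probability that (b) holds and (d) fails tends to $0$ as $\Gamma\to\infty$, uniformly in $T$.

\begin{proof}
The law of $x_0$ is fixed, and each surrogate is a convex combination of $\tT_0$ and the estimates $\hT_{t_k}$. So it suffices to bound in probability the maximum, over $t_k\le T$, of
\[
\|\hT_{t_k}-\sT\|_F^2\le U_{t_k}/\lambda_{\min}(V_{t_k}).
\]

For $k\ge k_0$, (b) and \eqref{eq:U} bound this by $(\lambda S^2+Y)/\nu$, where $Y=\sup_{t\ge1}t^{-1}\sum_{s<t}\|w_s\|^2$. Chernoff's bound gives $\Prob(Y>y)\le\sum_{t\ge1}(2e^{-cy})^t$, which tends to $0$ as $y\to\infty$.

For $k<k_0$, we use a recursion in the style of \cite{laiwei}. By \eqref{eq:U} and \eqref{eq:rls}, $U_{t+1}-U_t=\|w_t\|^2-\|\varepsilon_t\|^2/(1+q_t)$. Since $\varepsilon_t-w_t$ is $\mathcal F_t$-measurable, the conditional mean of this increment is at most
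\[
n\sigma^2\frac{q_t}{1+q_t}\le n\sigma^2\min\{1,\log(1+q_t)\}.
\]
As $1+q_t=\det V_{t+1}/\det V_t$, these bounds sum to at most $n\sigma^2(1+\log2)$ over an episode. Hence $\E U_{\min(t_k,T)}\le\lambda S^2+2n\sigma^2k$. Markov's inequality and $V_{t_k}\succeq\lambda I$ finish the proof.
\end{proof}

\end{document}
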